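# When Does Subject Deletion Reject a Wrong Teacher? A Factor-Two Law for Bayesian Survival Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Bayesian survival distillation chooses how much to borrow from a fixed teacher by a leave-one-patient-out log score. One expects this rule to discard a wrong teacher once the target cohort is large. We show that the outcome depends on the number of events per time interval. For shared-risk students with flat interval intercepts, including neural students, we derive the limit of the selected weight at every grid resolution. The selected posterior is consistent exactly when the number of events per interval diverges. On very fine grids the rule adopts the teacher completely, whatever its temporal error, unless the teacher predicts more than twice the observed number of events. Beyond that point it returns a model that overpredicts by exactly a factor of two. For students without covariates, we also show that WAIC rejects even an exact teacher on such grids, and that a fixed temporal smoothing prior does not remove the factor-two law. With $n$ patients, $K$ intervals and smoothing scale $\tau$, the transition occurs at $K\min(1,\tau^2)\asymp n$. Scoring deleted patients on a coarser grid restores consistency for the unsmoothed student, with no refitting.

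## 1 Introduction

Survival distillation fits discrete hazards to censored outcomes while penalizing their divergence from a teacher on the observed risk sets (Deng et al., 2026). Anonymous (2027) turn this loss into a generalized posterior. They select the borrowing weight by deleting each patient from both losses and scoring that patient's outcome. This selection step is the method's protection against a poor teacher. Their asymptotic theory holds the weight and the time grid fixed.

We ask how wrong a teacher must be before subject deletion turns it down, and whether the answer depends on the grid. The grid might seem unimportant, since the Kaplan–Meier estimator tolerates arbitrarily fine intervals. The same is true of the distilled posterior at any fixed weight. Selection behaves differently. If a patient's event is alone in its interval, deleting the patient removes all target evidence for an event there. Only the teacher can then predict the held-out outcome, and it is rewarded for doing so even when its survival curve is wrong.

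The paper makes three contributions. The first is the limiting selection criterion at every resolution, which gives the exact boundary of consistency and the factor-two law. The second locates, to the exact order, the amount of temporal smoothing at which that law ceases to hold. Its proof rests on a nonasymptotic bound on how much fitted hazard a random-walk prior can move between intervals. The third is a repair that changes only the held-out score.

## 2 Related Work

**Selecting borrowing weights.** Wang & Zidek (2005) prove consistency for weighted likelihood estimators with cross-validated weights. Validation also determines source weights in recent survival transfer methods (Cao & Tian, 2026). The posterior, smoothing prior and deletion criterion studied here are those of Anonymous (2027), who leave adaptive selection open. We study the exact criterion. Its numerical approximation is a separate problem (Vehtari & Bockting, 2026).

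**Cross-validation with sparse counts.** Stone (1974) cross-validates a mixture of multinomial frequencies and a fixed distribution. The role of singleton cells in leave-one-out smoothing is well known in language modeling (Ney et al., 1995), and this is the closest antecedent of our basic mechanism. Likelihood cross-validation of density estimators can fail because of tails (Schuster & Gregory, 1981), and is consistent under suitable restrictions (Chow et al., 1983). The censored log score is proper (Rindt et al., 2022), and Yanagisawa (2023) recommends many bins for its grouped version. We know of no earlier form of the factor-two law, of the limit at intermediate resolutions, or of the smoothing threshold.

**Priors on hazards.** Without smoothing or covariates, the posterior has independent beta hazards, as in Hjort (1990). Integrating out a diffuse baseline to obtain a partial likelihood goes back to Kalbfleisch (1978). Random-walk priors on log hazards are standard (Gamerman, 1991). With teacher guidance, the smoothed posterior resembles an area-tilted random walk near a wall (Ioffe et al., 2015). We borrow the technique of monotone comparison from statistical mechanics, but use no scaling limit for such walks.

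## 3 Survival Distillation on a Refined Grid

### 3.1 Teacher-guided posterior

Follow-up is $[0,1]$. We observe independent copies $(X_i,Y_i,\Delta_i)$, $i\le n$, where $Y=\min(T,T^c,1)$ and $\Delta=1\{T=Y\}$. We assume the following.

- **(C1)** The censoring time $T^c$ is independent of $T$ given $X$ and has no atom in $[0,1)$. The probability $\Pr(T^c\ge1\mid X)$ is bounded away from zero.
- **(C2)** The true hazard is $h(t)e^{g_0(x)}$ and the teacher's hazard is $\tilde h(t)e^{g_0(x)}$. Both $h$ and $\tilde h$ are continuous and positive on $[0,1]$.
- **(C3)** The student's risk score $g_\beta(x)$ is jointly continuous. The parameter set and the support of $X$ are compact, the prior on $\beta$ has full support, and $g_{\beta_0}=g_0$ for some $\beta_0$.

The teacher therefore has the right relative risks but may have any calibration or temporal error. Identifiability of $\beta$ is not required. The *intercept-only* case has $g_\beta\equiv g_0\equiv0$.

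Divide follow-up into intervals $I_k=((k-1)/K,k/K]$. Let $\mathcal R_k=\{i:Y_i>(k-1)/K\}$ and $\delta_{ik}=\Delta_i1\{Y_i\in I_k\}$, and write $n_k=|\mathcal R_k|$ and $d_k=\sum_i\delta_{ik}$. The student and teacher interval hazards are

$$
\lambda_k(x)=\operatorname{expit}\{a_k+g_\beta(x)\},\qquad 
\tilde\lambda_k(x)=1-\exp\Big\{-e^{g_0(x)}\int_{I_k}\tilde h\Big\}.
$$

With $\theta=(a,\beta)$, put $S_\theta(t\mid x)=\prod_{k\le Kt}\{1-\lambda_k(x)\}$.

We express the borrowing weight $\eta\ge0$ as $w=\eta/(1+\eta)$. With soft targets $\bar\delta_{ik}=(1-w)\delta_{ik}+w\tilde\lambda_k(X_i)$, the posterior of Anonymous (2027) is

$$
\Pi_w(d\theta)\propto\pi(d\theta)\prod_k\prod_{i\in\mathcal R_k}
\Big[\lambda_k(X_i)^{\bar\delta_{ik}}\{1-\lambda_k(X_i)\}^{1-\bar\delta_{ik}}\Big]^{1+\eta}.\tag{1}
$$

We take the diffuse limit of their Gaussian base prior on the intercepts. The intercept prior is then proportional to $\exp\{-\sum_k(a_{k+1}-a_k)^2/(2\tau^2)\}$, and it is flat when $\tau=\infty$. When $\tau=\infty$ and $w=0$, we use the limit $w\downarrow0$, which assigns zero hazard to event-free intervals.

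### 3.2 Subject-deletion selection

Group the intervals into $J$ equal scoring bins, where $J$ divides $K$. Let $(t_i^-,t_i^+]$ be the bin containing $Y_i$, and let $\Pi_{w,-i}$ omit patient $i$ from (1). Define

$$
\mathrm{LPML}_J(w)=\sum_i\log\mathbb E_{\Pi_{w,-i}}
\Big[\{S_\theta(t_i^-\mid X_i)-S_\theta(t_i^+\mid X_i)\}^{\Delta_i}\,S_\theta(t_i^+\mid X_i)^{1-\Delta_i}\Big].\tag{2}
$$

The criterion of Anonymous (2027) is the case $J=K$.

Let $\rho(t)=\mathbb E[1\{Y\ge t\}e^{g_0(X)}]$. Observed events have density $f=h\rho$, and the teacher expects density $\tilde f=\tilde h\rho$ on the same risk sets. Set

$$
\mu=\int_0^1f,\qquad \tilde\mu=\int_0^1\tilde f,\qquad R=\tilde\mu/\mu .
$$

Thus $R$ is the teacher's ratio of expected to observed events. With $D=\sum_i\Delta_i$, normalize the criterion as

$$
\widehat\Psi_n(w)=n^{-1}\{\mathrm{LPML}_J(w)+D\log J\}+\mu-\mathbb E\big[\Delta\{g_0(X)-\log\rho(Y)\}\big].
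$$

The normalization does not affect selection. Finally, put $h_w=(1-w)h+w\tilde h$ and $f_w=h_w\rho$. The hazard $h_we^{g_0}$ has survival function $S_w=S^{1-w}\tilde S^{\,w}$, where $S$ is the true curve and $\tilde S$ is the teacher's.

## 4 Selected Borrowing and Survival-Probability Bias

Limits are taken as $n\to\infty$, with $K$, $J$ and $\tau$ allowed to depend on $n$. Convergence of random quantities is in probability. Proofs are in the appendices.

### 4.1 A finite-sample calculation

Take the intercept-only student with $\tau=\infty$ and $J=K$. Its posterior hazards are independent beta variables with means $(1-w)d_k/n_k+w\tilde\lambda_k$. Suppose that $D\ge1$, $n_K\ge3$, and no two events share an interval. Up to a constant,

$$
\mathrm{LPML}_K(w)=D\log w+\sum_k(n_k-d_k)\log\Big\{1-\frac{(1-w)d_k}{n_k-1}-w\tilde\lambda_k\Big\}.
$$

This function is strictly concave. Its derivative at $w=1$ is

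$$
D+\sum_k\frac{d_k-(n_k-d_k)\tilde\lambda_k}{1-\tilde\lambda_k}\ \ge\ 2D-\sum_k\frac{n_k\tilde\lambda_k}{1-\tilde\lambda_k}.\tag{3}
$$

For small interval hazards, the last sum is close to the number of events the teacher expects. Whenever that sum is at most $2D$, the largest candidate weight is selected.

Each event counts twice in the teacher's favor. The teacher supplies all of that event's held-out probability. Borrowing also shrinks the hazard spike that the event imposes on the other patients at risk.

### 4.2 The selected weight at every resolution

For $0<\gamma<\infty$, let $Z_\gamma(t)$ be $\gamma$ times a Poisson variable with mean $f(t)/\gamma$. Set $Z_0(t)=f(t)$ and $Z_\infty(t)=0$. Define

$$
\Psi_\gamma(w)=\int_0^1f(t)\,\mathbb E\log\{(1-w)Z_\gamma(t)+w\tilde f(t)\}\,dt-w(\tilde\mu-\mu).\tag{4}
$$

**Theorem 1 (Limit of subject-deletion selection).** *Assume (C1)–(C3), $\tilde h\ne h$ and $\tau=\infty$. Let $J\to\infty$ and $J/n\to\gamma\in[0,\infty]$.*

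*(i) For each $w\in(0,1)$, $\widehat\Psi_n(w)\to\Psi_\gamma(w)$. If $\gamma>0$, then $\widehat\Psi_n(0)=-\infty$ with probability tending to one.*

*(ii) The function $\Psi_\gamma$ has a unique maximizer $w_\gamma\in[0,1]$, which is nondecreasing in $\gamma$. We have $w_0=0$, and $0<w_\gamma<1$ for $0<\gamma<\infty$. At the finest resolution,*

$$
w_\infty=\begin{cases}1,&R\le2,\\ 1/(R-1),&R>2.\end{cases}\tag{5}
$$

*(iii) If $\hat w$ maximizes $\widehat\Psi_n$ over $[0,1)$ up to $o_p(1)$, then $\hat w\to w_\gamma$.*

*(iv) Uniformly in $w\in[0,1)$, $t$ and $x$, we have $\mathbb E_{\Pi_w}\{S_\theta(t\mid x)-S_w(t\mid x)\}^2\to0$.*

With $J=K$, the selected posterior is therefore consistent if and only if $K=o(n)$. When $\gamma>0$, its credible intervals have limiting coverage zero wherever $\tilde S\ne S$. A finite candidate set containing zero does not help, because part (i) shows that zero loses to every positive candidate.

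Equation (5) is the factor-two law. The teacher enters only through $R$, so the timing of its predicted events is ignored. The selected model has expected-to-observed ratio

$$
1+w_\infty(R-1)=\min(R,2).
$$

In particular, a teacher that understates risk is adopted completely, however large the understatement.

The effect is substantial at ordinary resolutions. Suppose that each interval has three expected events and that the teacher overstates the hazard by 50%. For $N\sim\mathrm{Poisson}(3)$,

$$
\Psi_\gamma'(1/2)/\mu=18\,\mathbb E(N+4.5)^{-1}-2.5\approx0.03>0 .
$$

More than half of the teacher's hazard error then remains in the limit.

**A repair.** The limit in Theorem 1 depends on the scoring grid $J$ and not on the model grid $K$. Any choice with $J\to\infty$ and $J=o(n)$ makes the selected posterior consistent, however large $K$ is. The deleted posteriors do not change, so the same draws and importance weights can be used.

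Likelihood-only WAIC is not an alternative. With $L_i$ the patient's risk-set likelihood, it is $-2\sum_i\{\log\mathbb E_{\Pi_w}L_i-\operatorname{Var}_{\Pi_w}\log L_i\}$.

**Proposition 2 (WAIC never borrows).** *In the intercept-only case, let $\tau=\infty$ and $K/n\to\infty$. For each $w\in[0,1)$,*

$$
\frac{\mathrm{WAIC}(0)-\mathrm{WAIC}(w)}{2n}\to\mu\log(1-w)-w(\tilde\mu-\mu).
$$

*The limit is strictly decreasing in $w$, even when $\tilde h=h$.*

### 4.3 Temporal smoothing: the threshold

Smoothing lets an event inform neighboring intervals. The next result shows that $K\min(1,\tau^2)$ takes the place of $K$ in locating the transition. Put

$$
\nu=K\min(1,\tau^2)/n .
$$

**Theorem 3 (Smoothing threshold).** *In the intercept-only case, let $J=K\to\infty$ and $0<\tau<\infty$.*

*(a) If $\nu\to\infty$, then $\widehat\Psi_n(w)\to\Psi_\infty(w)$ for each $w\in(0,1)$, and $\widehat\Psi_n(0)\to-\infty$.*

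*(b) If $\nu\to0$ and $n^2\nu\to\infty$, then $\widehat\Psi_n(w)\to\Psi_0(w)$ for each $w\in(0,1)$.*

*In both cases, for each fixed $w\in[0,1)$, the posterior of $S_\theta(t)$ concentrates at $S_w(t)$.*

Consider a fixed finite candidate set and a wrong teacher. In case (a) with $R\le2$, the largest candidate is selected with probability tending to one. This covers every fixed $\tau$, however small, once $K/n\to\infty$. In case (b), $\Psi_0$ is strictly decreasing, so the selected weight is eventually no larger than the smallest positive candidate. The side condition $n^2\nu\to\infty$ keeps the prior from flattening the whole hazard curve.

## 5 Discussion

Subject deletion estimates the held-out log score, as it is designed to do. On a sparse grid that score rewards a smooth hazard, and it accepts a lasting error in survival probabilities in return. The number of events per scoring bin is therefore worth reporting with the selected weight.

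The simulations of Anonymous (2027) use $n=500$, $K=10$ and $\tau=0.25$, so $\nu$ is small. Their two main applications have about three and four events per interval and no temporal smoothing. In all three breast-cancer partitions, deletion chose the largest weight and WAIC chose zero. This matches the pattern in Theorem 1 and Proposition 2. Those fits use interval-specific networks and proper priors, so our theorems do not apply to them directly and do not show that their teachers were poor.

Our results assume a diffuse intercept level and correct teacher relative risks. The smoothing and WAIC results exclude covariates. We have not determined the limiting criterion for finite $\tau$ when $\nu$ tends to a positive constant, and we report no simulations.

## A Results and Proofs Without Smoothing

### A.1 Conventions and a one-interval estimate

The letter $C$ denotes constants that do not depend on $n$, $K$, $J$ or $\tau$. A *retained sample* is the full cohort or the cohort with one patient deleted. In a retained sample, define

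$$
\tilde d_k=\sum_{j\in\mathcal R_k}\tilde\lambda_k(X_j),\qquad m_k=(1-w)d_k+w\tilde d_k .
$$

Let $\rho_\beta(t)=\mathbb E[1\{Y\ge t\}e^{g_\beta(X)}]$ and $u_\beta(t,x)=e^{g_\beta(x)}/\rho_\beta(t)$. By (C1)–(C3), these functions are jointly continuous and bounded away from zero and infinity.

Products of interval indicators with a compact family of continuous functions obey the uniform law of large numbers. Hence

$$
\begin{aligned}
\frac1n\sum_{j\in\mathcal R_k}e^{g_\beta(X_j)}&=\rho_\beta(k/K)+o_p(1),\qquad
\frac Kn\tilde d_k=\tilde f(k/K)+o_p(1),\\
\frac1n\sum_{k\le Kt}m_k&=\int_0^tf_w+o_p(1).
\end{aligned}\tag{6}
$$

In (6) and in the proof of Theorem 1, errors are uniform in $k,t,x,\beta,w$ and the retained sample. In particular, $\min_kn_k\ge n/C$ with probability tending to one, and $\max_k(m_k+1)/n\to0$.

**Lemma 4 (One interval).** *Let $|g|\le B$ and $0<m<N$, and write $g_j=g(x_j)$ for $j\le N$. Give $a\in\mathbb R$ the density*

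$$
\mathcal Z(g)^{-1}\exp\Big[(1+\eta)\Big\{ma-\sum_j\log(1+e^{a+g_j})\Big\}\Big].
$$

*Put $\lambda(x)=\operatorname{expit}\{a+g(x)\}$, $p(x)=e^{g(x)}/\sum_je^{g_j}$ and $\epsilon=(m+1)/N$. With constants depending only on $B$,*

$$
\mathbb E\lambda(x)=mp(x)\{1+O(\epsilon)\},\qquad \mathbb E\lambda(x)^2=O(m\epsilon/N),
$$

$$
\log\frac{\mathcal Z(g)}{\mathcal Z(0)}=-(1+\eta)m\Big\{\log\Big(\frac1N\sum_je^{g_j}\Big)+O(\epsilon)\Big\}.
$$

### A.2 Proofs

*Proof of Lemma 4.* Let $\Sigma(a)=\sum_j\lambda(x_j)$. The log density has derivative $(1+\eta)(m-\Sigma)$. Integration by parts gives $\mathbb E\Sigma=m$ and $(1+\eta)\operatorname{Var}\Sigma=\mathbb E\Sigma'\le m$. Thus $\mathbb E\Sigma^2\le m(m+1)$. Since $\lambda(x)\le e^{2B}\Sigma/N$, the second claim follows.

Next, sum the identity

$$
e^{g_j}\lambda(x)-e^{g(x)}\lambda(x_j)=(e^{g_j}-e^{g(x)})\lambda(x)\lambda(x_j)
$$

over $j$. This gives $|\lambda(x)-p(x)\Sigma|\le C\Sigma^2/N^2$. As $p(x)\ge e^{-2B}/N$, the first claim follows.

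For $r\in[0,1]$, apply the first claim to $rg$ to obtain

$$
\frac d{dr}\log\mathcal Z(rg)=-(1+\eta)\sum_jg_j\,\mathbb E\lambda(x_j)
=-(1+\eta)m\Big\{\frac d{dr}\log\sum_je^{rg_j}+O(\epsilon)\Big\}.
$$

Integrating over $r$ proves the third claim. □

*Proof of Theorem 1.*

**Step 1: the risk score.** Given $\beta$, the intercepts are independent, with the laws in Lemma 4 for $(m,N)=(m_k,n_k)$. Intervals with $m_k=0$ have zero hazard and contribute a factor of one. Integrate out the intercepts, and use $\sum_km_k\le Cn$ and the uniform law of large numbers. Relative to its prior, $\beta$ then has posterior density proportional to $\exp[(1+\eta)n\{M_w(\beta)+o_p(1)\}]$, where

$$
M_w(\beta)=\int_0^1h_w(t)\,\mathbb E\big[1\{Y\ge t\}e^{g_0(X)}\log u_\beta(t,X)\big]dt .
$$

Each $u_\beta(t,\cdot)$ is a probability density with respect to the measure $\Pr(Y\ge t,X\in dx)$. Let $\kappa_t(\beta)$ be the Kullback–Leibler divergence $\mathrm{KL}\{u_{\beta_0}(t,\cdot)\,\|\,u_\beta(t,\cdot)\}$, and let $\kappa=\int_0^1\kappa_t\,dt$. Then

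$$
M_w(\beta_0)-M_w(\beta)=\int_0^1f_w(t)\kappa_t(\beta)\,dt\in[\kappa(\beta)/C,\ C\kappa(\beta)] .
$$

The function $\kappa$ is continuous and vanishes exactly when $u_\beta=u_{\beta_0}$. For $\varepsilon>0$, the set $\{\kappa<\varepsilon/(2C^2)\}$ has positive prior mass. Comparison with this set shows that the posterior mass of $\{\kappa>\varepsilon\}$ tends to zero. The convergence is uniform in $w$ because $1+\eta\ge1$. By compactness, $\sup_{t,x}|u_\beta-u_{\beta_0}|\to0$ in posterior probability.

**Step 2: survival curves.** Lemma 4 and (6) give

$$
\mathbb E\{\lambda_k(x)\mid\beta\}=n^{-1}m_k\,u_\beta(k/K,x)\{1+o_p(1)\}.\tag{7}
$$

These means are uniformly small. Conditional independence and (6) yield

$$
\mathbb E\{S_\theta(t\mid x)\mid\beta\}=\exp\Big\{-\int_0^tu_\beta(s,x)f_w(s)\,ds\Big\}+o_p(1).
$$

The variance of a product of independent $[0,1]$-valued variables is at most the sum of their variances. By Lemma 4, the conditional variance of $S_\theta$ is therefore at most $Cn^{-2}\sum_km_k(m_k+1)=o_p(1)$. Since $u_{\beta_0}f_w=e^{g_0}h_w$, Step 1 now proves (iv).

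**Step 3: deleted predictions.** Let $Z_i$ be $J/n$ times the number of other patients with an event in patient $i$'s scoring bin. In the sample without patient $i$,

$$
\frac Jn\sum_{I_k\subset(t_i^-,t_i^+]}m_k=\{(1-w)Z_i+w\tilde f(Y_i)\}\{1+o_p(1)\}.
$$

Because $J\to\infty$, the sum of (7) over a bin is $o_p(1)$. Given $\beta$ and survival to the start of the bin, the predictive probability of an event in the bin is thus that sum times $1+o_p(1)$. All factors that depend on $\beta$ are bounded above and below, so Step 1 lets us replace $u_\beta$ by $u_{\beta_0}$. The $i$th term of (2) becomes

$$
\Delta_i\log\Big[\frac{u_{\beta_0}(Y_i,X_i)}J\{(1-w)Z_i+w\tilde f(Y_i)\}\Big]-e^{g_0(X_i)}\int_0^{Y_i}h_w+o_p(1).
$$

The average of the integral terms tends to $\int f_w=\mu+w(\tilde\mu-\mu)$. Hence $\widehat\Psi_n=\Phi_n+o_p(1)$ uniformly on $[0,1)$, where

$$
\Phi_n(w)=\frac1n\sum_i\Delta_i\log\{(1-w)Z_i+w\tilde f(Y_i)\}-w(\tilde\mu-\mu).
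$$

At $w=0$ both sides may equal $-\infty$. The function $\Phi_n$ is concave.

**Step 4: the limit of $\Phi_n$.** Suppose that patient 1 has an event at time $t$. The number of other events in the same bin is binomial with mean $(n/J)\{f(t)+o(1)\}$. In each of the three regimes for $\gamma$, $Z_1$ therefore converges in law to $Z_\gamma(t)$.

For two patients with events at distinct times, the bins are eventually distinct and have vanishing probabilities. The two limits are then independent. Also $\mathbb E(Z_1\mid Y_1,\Delta_1)\le\sup f$. For fixed $w>0$, the summands of $\Phi_n$ thus have bounded moments of every order. By exchangeability, $\mathbb E\Phi_n(w)\to\Psi_\gamma(w)$ and $\operatorname{Var}\Phi_n(w)\to0$.

For $\gamma>0$, the same argument shows that the fraction of patients with $\Delta_i=1$ and $Z_i=0$ tends to $\int fe^{-f/\gamma}>0$. This proves (i).

**Step 5: the maximizer.** The function $\Psi_\gamma$ is strictly concave, using $\tilde h\ne h$ when $\gamma=0$. Its derivative is

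$$
\Psi_\gamma'(w)=\int_0^1f\;\mathbb E\frac{\tilde f-Z_\gamma}{(1-w)Z_\gamma+w\tilde f}\,dt-(\tilde\mu-\mu).\tag{8}
$$

For $\gamma=0$, this vanishes at $w=0$. For $\gamma=\infty$, it equals $\mu/w-(\tilde\mu-\mu)$, which gives (5). For $0<\gamma<\infty$, the atom of $Z_\gamma$ at zero gives $\Psi'_\gamma(0+)=\infty$. In that case $\mathbb EZ_\gamma=f$, so $\Psi_\gamma'(1)=-\int(\tilde f-f)^2/\tilde f<0$.

For $0<w<1$, the fraction in (8) is a convex, decreasing function of $Z_\gamma$. If $N$ is a unit Poisson process and $s<s'$, then $\mathbb E\{N(s)/s\mid N(s')\}=N(s')/s'$. Jensen's inequality shows that (8) is nondecreasing in $\gamma\in[0,\infty)$. Since the fraction is decreasing, (8) is largest at $\gamma=\infty$. This proves (ii).

Finally, suppose that $w_\gamma+\varepsilon<1$. With probability tending to one, $\Phi_n(w_\gamma+\varepsilon/2)$ exceeds $\Phi_n(w_\gamma+\varepsilon)$ by a fixed positive amount. By concavity, it exceeds $\Phi_n(w)$ by at least that amount for every $w\ge w_\gamma+\varepsilon$. The argument to the left of $w_\gamma$ is the same, and (iii) follows. □

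*Proof of Proposition 2.* Put $s_k=d_k+\eta\tilde d_k$ and $c_k=(1+\eta)n_k$. The hazards are independent $\mathrm{Beta}(s_k,c_k-s_k)$ variables with means $m_k/n_k$. Therefore

$$
\sum_i\log\mathbb E L_i=\sum_k\{d_k\log(m_k/n_k)+(n_k-d_k)\log(1-m_k/n_k)\}.
$$

Since $K/n\to\infty$, we have $\max_k\tilde d_k\to0$. Thus $m_k/d_k\to1-w$ uniformly over intervals with events. The second terms sum to $-\{1+o_p(1)\}\sum_km_k$. The change in the display from weight $0$ to weight $w$ is consequently $n\{\mu\log(1-w)-w(\tilde\mu-\mu)+o_p(1)\}$.

With $\psi_1$ the trigamma function, the variance penalty is

$$
\sum_{k:d_k\ge1}d_k\{\psi_1(s_k)-\psi_1(c_k)\}+\sum_k(n_k-d_k)\{\psi_1(c_k-s_k)-\psi_1(c_k)\}.
$$

The second sum is $O_p(\sum_ks_k/n)=O_p(1)$. Since $\psi_1$ is Lipschitz on $[1,\infty)$, the first is $\sum_{k:d_k\ge1}d_k\psi_1(d_k)+o_p(n)$. Its leading term does not depend on $w$, which proves the limit. The derivative of the limit is at most $-\tilde\mu<0$. □

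## B Results and Proofs With Smoothing

### B.1 Chains and standard inequalities

Write $\operatorname{sp}(a)=\log(1+e^a)$ and $\lambda_k=\operatorname{expit}(a_k)$. A *chain* is a distribution with density proportional to $e^{-U}$, where

$$
U(a)=\sum_{k=1}^K\{c_k\operatorname{sp}(a_k)-s_ka_k\}+\frac1{2\tau^2}\sum_{k=1}^{K-1}(a_{k+1}-a_k)^2 .
$$

We call $s_k\ge0$ the *counts* and $c_k>0$ the *exposures*, and put $\bar c=\max_kc_k$. The chain is proper and log-concave when $0<\sum s_k<\sum c_k$. Call it *regular* if $\sum s_k>0$ and $6(\max_ks_k+1)\le\min_kc_k$.

The intercept-only posterior is the chain with $s_k=(1+\eta)m_k$ and $c_k=(1+\eta)n_k$. Reweighting a chain by $\lambda_k$ adds one to both $s_k$ and $c_k$.

We use three known facts.

**(F1) Monotone comparison.** Consider a proper density proportional to $\exp\{-\sum V_k(a_k)-\sum(a_{k+1}-a_k)^2/(2\tau^2)\}$. By the FKG inequality, nondecreasing functions are positively correlated under it (Karlin & Rinott, 1980). Consequently, adding nondecreasing functions to the $V_k$ cannot raise the expectation of a nondecreasing function, provided the new density is proper.

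**(F2) Variance bounds.** The inequality of Brascamp & Lieb (1976) states that $\operatorname{Var}G\le\mathbb E[\nabla G^\top(\nabla^2U)^{-1}\nabla G]$. Keeping either of the two parts of $\nabla^2U$ gives

$$
\operatorname{Var}\sum_{j\le k}\lambda_j\le\sum_j\frac{\mathbb E\lambda_j}{c_j},\qquad \operatorname{Var}(a_k-a_j)\le\tau^2|k-j| .
$$

**(F3) Log-concave marginals.** Each $a_k$ has a log-concave law. It therefore lies on either side of its mean with probability at least $1/e$ (Lovász & Vempala, 2007).

Define the *flux* $F_k=\sum_{j\le k}(s_j-c_j\mathbb E\lambda_j)$. This is the fitted count that smoothing moves past interval $k$. The identities $\mathbb E\,\partial_jU=0$ give

$$
F_0=F_K=0,\qquad F_k=\tau^{-2}\mathbb E(a_k-a_{k+1})\quad(0<k<K),\qquad |F_k|\le\sum_js_j .\tag{9}
$$

### B.2 Flux and pointwise hazard bounds

**Lemma 5 (Flux bound).** *For each $\vartheta>0$ there is a constant $C_\vartheta$, depending only on $\vartheta$, such that every regular chain satisfies*

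$$
F_k\le2\vartheta+C_\vartheta\,\bar c\,\tau^{-2}\,\mathbb E\lambda_k,\qquad
-F_{k-1}\le2\vartheta+C_\vartheta\,\bar c\,\tau^{-2}\,\mathbb E\lambda_k .
$$

*For $\vartheta\ge1$ one may take $C_\vartheta=12/\vartheta$.*

**Lemma 6 (Hazard floor).** *Consider a regular chain, an integer $1\le L\le K$ and $\vartheta>0$. Put*

$$
\ell(s,c)=\frac{sL-4\vartheta}{cL+2C_\vartheta\,\bar c\,\tau^{-2}} .
$$

*In (i) and (ii), suppose that $\mathcal N=\{j:|j-k|<L\}$ lies in $\{1,\dots,K\}$, and let $c=\max_{\mathcal N}c_j$.*

*(i) If $s_j\ge s>0$ on $\mathcal N$, then $\mathbb E\lambda_k\ge\ell(s,c)$.*

*(ii) If $s>0$ is the average of the $s_j$ on $\mathcal N$, then $\mathbb E\lambda_k\ge e^{-\omega}\ell(s,c)$, where*

$$
\omega=\tau^2\sum_{j\in\mathcal N}|P_j|,\qquad P_j=\sum_{l\in\mathcal N,\ l\le j}(s_l-s).
$$

*(iii) If $s_j\ge s>0$ for all $j$, then for every $k$,*

$$
\mathbb E\lambda_k\ge\ell(s,\bar c)\exp\big\{-\tau^2(L-1)(sL+1)-\tau\sqrt{L-1}\big\}.
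$$

### B.3 Proofs

*Proof of Lemma 5.* We first show that

$$
\mathbb Ee^{a_k}\le6\,\mathbb E\lambda_k .\tag{10}
$$

Let $\mathbb E'$ and $\Pr'$ refer to the chain with $s_k$ increased by one, and let $j$ maximize $\mathbb E'a_j$. By (9), this chain has $F_j\ge0\ge F_{j-1}$. Regularity then gives $\mathbb E'\lambda_j\le1/6$, so $\Pr'(a_j\ge0)\le1/3<1/e$. By (F3), $\mathbb E'a_j<0$, and hence $\mathbb E'a_k<0$. A second use of (F3) gives $\mathbb E'(1-\lambda_k)\ge1/(2e)>1/6$. Since $\mathbb E\lambda_k=\mathbb Ee^{a_k}\cdot\mathbb E'(1-\lambda_k)$, inequality (10) follows.

The bound on $F_K=0$ is trivial, so let $k<K$ and condition on $a_k=a$. For $j>k$, replace the potential $c_j\operatorname{sp}(a_j)-s_ja_j$ by $\bar ce^{a_j}$. Then add $\vartheta a_K$ to the last potential. Each change adds a nondecreasing function, so by (F1) the conditional mean of $a_{k+1}$ cannot increase.

Let $\mathbb B$ be a standard Brownian motion. The modified conditional law is that of

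$$
a_{k+l}=a+\mathbb B(\tau^2l)-\vartheta\tau^2l,\qquad 1\le l\le K-k,
$$

reweighted by $e^{-yQ}$, where

$$
y=\bar c\,\tau^{-2}e^a,\qquad Q=\tau^2\sum_{l=1}^{K-k}e^{\mathbb B(\tau^2l)-\vartheta\tau^2l}.
$$

Put $H(y)=-\log\mathbb Ee^{-yQ}$. This function is increasing and concave, with $H(0)=0$. Under the modified law, integrate by parts along a common shift of $a_{k+1},\dots,a_K$. This shows that $\tau^{-2}(a-a_{k+1})$ has mean $\vartheta+yH'(y)$. Concavity gives $yH'(y)\le H(y)$, so in the original chain

$$
\tau^{-2}\,\mathbb E(a_k-a_{k+1}\mid a_k=a)\le\vartheta+H(y).\tag{11}
$$

If $\vartheta\ge1$, Jensen's inequality gives $H(y)\le y\,\mathbb EQ\le y/(\vartheta-\tfrac12)\le2y/\vartheta$.

For general $\vartheta$, let $\Xi=\sup_{t\ge0}\{\mathbb B(t)-\vartheta t/2\}$, which is almost surely finite. Then $Q\le2e^\Xi/\vartheta$ for all $\tau$ and $K$. Hence there is $y_\vartheta>0$, depending only on $\vartheta$, with $H(y_\vartheta)\le\vartheta$. Monotonicity and concavity give $H(y)\le\vartheta(1+y/y_\vartheta)$.

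Average (11) over $a_k$, and use (9) and (10). This proves the first inequality. Reversing the order of the intervals proves the second. □

*Proof of Lemma 6.* (i) Form a reference chain with a central window of $L$ sites and $K$ further sites on each side. Window sites have count $s$ and exposure $c$. All other sites have count zero and exposure $\bar c$. This chain is regular. Let $M$ be its largest mean hazard in the window. Lemma 5 at the two ends of the window gives

$$
sL-cLM\le\sum_{j\in\text{window}}(s-c\,\mathbb E\lambda_j)\le4\vartheta+2C_\vartheta\,\bar c\,\tau^{-2}M .
$$

Thus $M\ge\ell(s,c)$.

Translate the reference chain so that a window site attaining $M$ sits at $k$. The window then lies in $\mathcal N$, and the reference chain covers $\{1,\dots,K\}$. Extend the original chain to the same sites by adding random-walk steps with zero potential. This leaves its law on $\{1,\dots,K\}$ unchanged. At every site, the reference potential minus the original potential is nondecreasing. By (F1), $\mathbb E\lambda_k\ge M$.

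(ii) Let $s_j'=s$ on $\mathcal N$ and $s_j'=s_j$ elsewhere. Set $P_j=0$ outside $\mathcal N$, and note that $P_j$ also vanishes at the right end of $\mathcal N$. Summation by parts gives

$$
\sum_j(s_j-s_j')a_j=-\sum_jP_j(a_{j+1}-a_j).
$$

Choose $v$ with $v_{j+1}-v_j=\tau^2P_j$ and $\min_jv_j=0$, so that $0\le v_j\le\omega$. Completing the square shows that $b=a+v$ has the usual random-walk coupling and potentials $c_j\operatorname{sp}(b_j-v_j)-s_j'b_j$.

The function $\operatorname{sp}(b)-\operatorname{sp}(b-v_j)$ is nondecreasing. By (F1), and by (i) for the chain with counts $s'$, we obtain $\mathbb E\operatorname{expit}(b_k)\ge\ell(s,c)$. Since $\log\operatorname{expit}$ is 1-Lipschitz, $\lambda_k\ge e^{-\omega}\operatorname{expit}(b_k)$.

(iii) Use the reference chain with $c=\bar c$, and place its window inside $\{1,\dots,K\}$ so that it contains $k$. By the comparison in (i), it suffices to bound $\mathbb E\lambda_k$ in the reference chain. Let site $j$ attain $M$, and let $\mathbb E^*$ denote reweighting by $\lambda_j$. Jensen's inequality gives

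$$
\mathbb E\lambda_k=M\,\mathbb E^*(\lambda_k/\lambda_j)\ge M\exp\{-\mathbb E^*|a_k-a_j|\}.
$$

The reweighted chain has total count $sL+1$. By (9) and (F2),

$$
\mathbb E^*|a_k-a_j|\le\tau^2(L-1)(sL+1)+\tau\sqrt{L-1}.\qquad\square
$$

*Proof of Theorem 3.* Fix $w$, and let $k_i$ index the interval containing $Y_i$. Let $\Pi_i^*$ be $\Pi_{w,-i}$ reweighted by $\lambda_{k_i}^{\Delta_i}$, and put $\xi_i=K\,\mathbb E_{\Pi_{w,-i}}\lambda_{k_i}$. The $i$th term of (2) equals

$$
\Delta_i\log(\xi_i/K)+\log\mathbb E_{\Pi_i^*}\prod_{k\le k_i-\Delta_i}(1-\lambda_k).\tag{12}
$$

**Step 1: the survival factor.** This step applies uniformly to the full posterior, all deleted posteriors and all $\Pi_i^*$. By (6), these chains are regular with probability tending to one, and

$$
\frac{c_k}{(1+\eta)n}=\rho(k/K)+o_p(1),\qquad
\sum_{k\le Kt}\frac{s_k}{(1+\eta)n}=\int_0^tf_w+o_p(1).
$$

The identity $F_K=0$ gives $\sum_k\mathbb E\lambda_k\le C$. Since $K\tau^2/n\ge\nu$, Lemma 5 yields

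$$
\frac1K\sum_k|F_k|\le2\vartheta+C\,C_\vartheta/\nu .\tag{13}
$$

In case (a), $\vartheta$ is arbitrary, so the left side is $o_p(1)$. In case (b), the choice $\vartheta=\nu^{-1/2}$ makes it $O_p(\nu^{-1/2})=o_p(n)$.

In either case, the nondecreasing function $t\mapsto\sum_{k\le Kt}c_k\mathbb E\lambda_k/\{(1+\eta)n\}$ converges to $\int_0^tf_w$ in $L^1$ and at both endpoints. It therefore converges uniformly. As $\rho$ is continuous and positive, $\sum_{k\le Kt}\mathbb E\lambda_k\to\int_0^th_w$.

By (F2), $\sum_{k\le Kt}\lambda_k$ has posterior variance $O_p(1/n)$. By monotonicity in $t$, it converges uniformly to $\int_0^th_w$ in posterior probability. In particular $\max_k\lambda_k\to0$, so $S_\theta\to S_w$ uniformly. This proves the concentration claim. It also shows that the second term of (12) is $-\int_0^{Y_i}h_w+o_p(1)$, uniformly in $i$.

In Steps 2 and 3, write $x_k=K\,\mathbb E\lambda_k$ for a deleted posterior. The deleted patient is independent of $(x_k)$ and has an event in $I_k$ with probability at most $C/K$.

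**Step 2: the event factor in case (a).** Here $K/n\to\infty$. Fix $b>0$ and put $L=\lceil bK/n\rceil$.

For $w>0$, apply Lemma 6(i) with $s=\min_{\mathcal N}\eta\tilde d_j$. Then $sL\ge b/C$ and $Ks/c=w\tilde h(k/K)+o_p(1)$. Also $\tau^{-2}/L\le1/(b\nu)\to0$. Since $\vartheta$ is arbitrary,

$$
x_k\ge w\tilde h(k/K)-o_p(1)\qquad(L\le k\le K-L),\tag{14}
$$

uniformly in $k$ and in the deleted patient. For $w=0$, (14) is trivial.

To obtain an upper bound, put $y_j=c_j\mathbb E\lambda_j-s_j$. At event-free sites in the range of (14), we have $y_j\ge-\varepsilon_nn/K$ for some nonnegative $\varepsilon_n=o_p(1)$. For a window $k<j\le k+L$ consisting of such sites,

$$
\sum_{j=k+1}^{k+L}|y_j|\le|F_k|+|F_{k+L}|+2\varepsilon_nnL/K .
$$

Let $G$ be the set of sites farther than $2L$ from both ends and from every retained event. Each site of $G$ lies in $L$ such windows. Summing over windows, and using (13) and $K/L\le n/b$, gives

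$$
\sum_{j\in G}|y_j|\le\frac2L\sum_k|F_k|+2\varepsilon_nn=o_p(n).
$$

Hence $K^{-1}\sum_{j\in G}|x_j-w\tilde h(j/K)|\to0$. For large $n$, at most $CbK$ sites lie outside $G$. As $b$ is arbitrary,

$$
\Delta_1\{\xi_1-w\tilde h(Y_1)\}\to0 .\tag{15}
$$

The probability that any event falls outside the range of (14) is at most $Cb$ for large $n$. For $w>0$, it follows that $\min_{i:\Delta_i=1}\xi_i\ge\frac12w\min\tilde h$ with probability tending to one.

**Step 3: the event factor in case (b).** Let $w>0$. Fix a large constant $A$, and put $\vartheta=\nu^{-1/2}$ and $L=\lceil A\vartheta K/n\rceil$. Since $\vartheta=o(n)$, we have $L/K\to0$. For large $n$,

$$
\frac{nL}K\ge A\vartheta\to\infty,\qquad 
\frac{C_\vartheta}{\tau^2L}\le\frac{12}A,\qquad 
\tau^2(L-1)\frac{nL}K\le2A^2 .\tag{16}
$$

The last bound is trivial if $L=1$. If $\tau>1$, then $A\vartheta K/n=A\sqrt\nu$, so eventually $L=1$. If $\tau\le1$ and $L\ge2$, the bound follows from $\tau^2K/n=\nu$ and $L/2\le L-1\le A\vartheta K/n$.

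Fix $t\in(0,1)$, and apply Lemma 6(ii) at $k=\lceil Kt\rceil$. The expected number of events in $\mathcal N$ is of order $nL/K\to\infty$. Apply Chebyshev's inequality to finitely many partial counts and use their monotonicity. With (6), this gives

$$
\max_j|P_j|=o_p(nL/K),\qquad Ks/c\to h_w(t).
$$

At most $2(L-1)$ of the $P_j$ are nonzero, so (16) gives $\omega\to0$. The first two bounds in (16) then yield $x_k\ge h_w(t)-C/A-o_p(1)$, where $C$ does not depend on $A$.

Since $A$ is arbitrary, bounded convergence gives $K^{-1}\sum_k\{h_w(k/K)-x_k\}_+\to0$. The identity $F_K=0$ gives $K^{-1}\sum_k(c_k/n)\{x_k-h_w(k/K)\}\to0$. The weights $c_k/n$ are bounded above and below, so $K^{-1}\sum_k|x_k-h_w(k/K)|\to0$. Therefore

$$
\Delta_1\{\xi_1-h_w(Y_1)\}\to0 .\tag{17}
$$

Teacher guidance alone gives $s_j\ge n/(CK)$ at every site. Apply Lemma 6(iii) with this value of $s$ and one sufficiently large $A$. By (16), its exponential factor is bounded below. Hence $\min_i\xi_i$ exceeds a positive constant with probability tending to one.

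**Step 4: averaging.** Let $\Omega_i$ be the event that at least $n\rho(1)/2$ patients other than $i$ have $Y=1$. All the $\Omega_i$ hold with probability tending to one. On $\Omega_i$, the identity $F_K=0$ gives $K^{-1}\sum_kx_k\le C$. By independence, $\mathbb E[1_{\Omega_i}\Delta_i\xi_i]\le C$. For each $\varepsilon>0$, the variables $1_{\Omega_i}\Delta_i\log\max(\xi_i,\varepsilon)$ are thus bounded in $L^2$.

Write $\chi=w\tilde h$ in case (a) and $\chi=h_w$ in case (b). Equations (15) and (17), uniform integrability and exchangeability give

$$
\frac1n\sum_i\Delta_i\log\max(\xi_i,\varepsilon)\to\int_0^1f\log\max(\chi,\varepsilon).
$$

For $w>0$, the lower bounds in Steps 2 and 3 show that a small enough truncation is inactive with probability tending to one. Together with (12) and Step 1, this gives

$$
\widehat\Psi_n(w)\to\int_0^1f\log(\rho\chi)-w(\tilde\mu-\mu).
$$

The right side is $\Psi_\infty(w)$ in case (a) and $\Psi_0(w)$ in case (b).

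For $w=0$ in case (a), add to $\Omega_i$ the requirement that another patient has an event, so that the deleted posterior is proper. The truncated average tends to $\mu\log\varepsilon$, and the second term of (12) is nonpositive. Letting $\varepsilon\downarrow0$ gives $\widehat\Psi_n(0)\to-\infty$. □
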